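# How Non-Convex Regularizers Undo Variance Reduction in AUC Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

VRSPAM is a variance reduced proximal algorithm for maximizing the Area under the ROC curve (AUC). It converges linearly when the regularizer is strongly convex, and its authors asked for an extension to non-convex regularizers. We determine how far such an extension can go. With an arbitrary regularizer, the algorithm needs $\Theta(nL\Delta/\epsilon^2)$ example accesses to reach a nearly $\epsilon$-stationary point. Here $n$ is the sample size, $L$ the smoothness bound and $\Delta$ the initial gap. This is the cost of full proximal gradient descent, and no constant step size or choice of epoch lengths avoids it. More generally, for a $\rho$-weakly convex regularizer and minibatches of size $b$, the complexity of the best-tuned algorithm is

$$\Theta\Big(\Big[bL+\min\Big\{\frac{nL}{\sqrt b},\ \big(n^2L\rho\min\{L,\rho\}\big)^{1/3}\Big\}\Big]\frac{\Delta}{\epsilon^2}\Big).$$

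For $b=1$ the hard data set consists of two repeated points in the plane. All of its noise comes from a constant feature that has no effect on the objective.

## 1 Introduction

When one class is rare, as in fraud detection or screening for disease, a scoring rule is usually judged by how well it ranks positive examples above negative ones. AUC measures this. It is an average over pairs, so stochastic methods that look at one example at a time need a reformulation before they can optimize it.

For the pairwise square loss, Ying et al. (2016) found such a reformulation as a saddle point problem. Natole et al. (2018) eliminated its auxiliary variables and obtained the proximal algorithm SPAM, and Lei and Ying (2021) removed the need to know the class means in advance. These methods have cheap iterations but sublinear rates. Dan and Sahoo (2019) combined the SPAM estimator with proximal SVRG (Johnson and Zhang, 2013; Xiao and Zhang, 2014). Their algorithm, VRSPAM, converges linearly for strongly convex regularizers. They close by asking for an analysis with non-convex, non-smooth regularizers.

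Earlier work suggests what such an analysis might give. For a non-convex loss and a convex regularizer, Reddi et al. (2016) proved an $O(n^{2/3}/\epsilon^2)$ bound for proximal SVRG with large minibatches. Li and Li (2018) proved $O((b+n/\sqrt b)/\epsilon^2)$ for batch size $b$. Allen-Zhu (2017) obtained $O(n^{2/3}(L^2\rho)^{1/3}/\epsilon^2)$ with single samples, for a modified SVRG and a loss whose negative curvature is at most $\rho\le L$. Non-convex regularizers were treated by Xu et al. (2019a) and Metel and Takeda (2019). Xu et al. (2019b) reached $O(n+\sqrt n/\epsilon^2)$ for them with the recursive estimator of Nguyen et al. (2017).

These are upper bounds. The oracle lower bounds for non-convex finite sums have order at most $n+\sqrt n/\epsilon^2$ (Fang et al., 2018; Zhou and Gu, 2019; Peng et al., 2026). They leave open whether VRSPAM gains anything over full gradients, and whether minibatches are needed. One might expect the AUC problem to be easy, since its loss is a convex quadratic and the non-convex part is handled exactly by the proximal step.

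In this paper, we prove matching lower and upper bounds for every batch size and every degree of non-convexity. The lower bound uses a regularizer containing a row of gates, which exact gradient steps pass and noisy steps do not. The noise of VRSPAM grows with the distance from its snapshot, so the gates limit how far an epoch can travel. Like the bounds of Drori and Shamir (2020) for SGD, ours concerns a specific algorithm. We also show that the step size restriction in the strongly convex theorem of Dan and Sahoo has the correct order.

## 2 AUC formulation

Let $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i=1,\dots,n$, be the data. Let $p\in(0,1)$ be the fraction of positive examples. Write $\mu_\pm$ and $\Sigma_\pm$ for the empirical class means and covariances, and put $\delta=\mu_+-\mu_-$. The objective is

$$F(w)=f(w)+\Omega(w),\qquad f(w)=p(1-p)\,\mathbb E\big(1-w^T(x-x')\big)^2,$$

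where $x$ and $x'$ are independent uniform positive and negative examples. The Hessian of $f$ is

$$H=2p(1-p)(\Sigma_++\Sigma_-+\delta\delta^T),$$

and we write $\|v\|_H^2=v^THv$. An *instance* consists of data, a regularizer and a starting point $w_0$ such that:

- $\|x_i\|\le M$ for all $i$.
- $\Omega$ is proper, lower semicontinuous, bounded below and $\rho$-weakly convex, meaning that $\Omega+\frac\rho2\|\cdot\|^2$ is convex. We allow $\rho=\infty$, which drops the convexity requirement.
- $F(w_0)-\inf F\le\Delta$.

Put $L=2M^2$ and $\lambda=\min\{L,\rho\}$. Following Davis and Drusvyatskiy (2019) and Xu et al. (2019a), we ask for a point close to one with a small subgradient. With $\partial$ the Fréchet subdifferential, define

$$\operatorname{res}(w)=\inf_u\max\big\{\lambda\|u-w\|,\ \operatorname{dist}(0,\partial F(u))\big\}.$$

We call $w$ *nearly $\epsilon$-stationary* if $\operatorname{res}(w)\le\epsilon$. Since $\operatorname{res}(w)\le\operatorname{dist}(0,\partial F(w))$, our lower bound also applies to ordinary $\epsilon$-stationarity.

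Substituting the optimal auxiliary variables into the estimator of Natole et al. (2018) gives

$$G_i(w)=\begin{cases}2(1-p)\,\big[(x_i-\mu_-)^Tw-1\big]\,x_i,&y_i=1,\\[2pt] 2p\,\big[(x_i-\mu_+)^Tw+1\big]\,x_i,&y_i=-1.\end{cases}\tag{1}$$

Let $A_i$ be the Jacobian of this affine map. Averaging (1) gives $\frac1n\sum_iG_i(w)=Hw-2p(1-p)\delta=\nabla f(w)$.

## 3 Method

We state VRSPAM with a batch size and with general epoch lengths. A *schedule* is a set of refresh times containing $0$. It may be random, but it is independent of the sampled indices.

> **Algorithm 1** (VRSPAM)
>
> **Input:** step size $\eta$, batch size $b$, a schedule, and $w_0$.
>
> For $t=0,1,2,\dots$:
>
> 1. If $t$ is a refresh time, set $\tilde w_t=w_t$ and compute $\nabla f(\tilde w_t)$. Otherwise set $\tilde w_t=\tilde w_{t-1}$.
> 2. Draw a multiset $I_t$ of $b$ independent uniform indices.
> 3. Set $v_t=\nabla f(\tilde w_t)+\frac1b\sum_{i\in I_t}\big(G_i(w_t)-G_i(\tilde w_t)\big)$.
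> 4. Set $w_{t+1}=\operatorname{prox}_{\eta\Omega}(w_t-\eta v_t)$, breaking ties by a fixed rule.

An *epoch* runs from one refresh time to the next. The *periodic* schedule refreshes at the multiples of $m$. With $b=1$ it gives the algorithm of Dan and Sahoo. The *geometric* schedule refreshes at each $t\ge1$ independently with probability $1/m$, as in loopless SVRG (Kovalev et al., 2020).

The *cost* of $w_t$ is $bt$ plus $n$ times the number of refresh times before $t$. We write $\xi_t=v_t-\nabla f(w_t)$ for the noise, and $\mathbb E_t$ for the expectation over $I_t$ given the past. The letters $c$ and $C$ denote positive absolute constants whose values may change.

## 4 Convergence Analysis

We begin with two facts about the estimator. The first bounds its variance.

**Lemma 1.** *We have $H\preceq LI$, $\mathbb E_t\xi_t=0$ and $\mathbb E_t\|\xi_t\|^2\le\frac Lb\|w_t-\tilde w_t\|_H^2$.*

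*Proof.* By (1), for a uniform index $i$,

$$\mathbb E\|A_iv\|^2\le4M^2p(1-p)\,v^T\big[(1-p)\Sigma_++p\Sigma_-+\delta\delta^T\big]v\le L\|v\|_H^2.$$

Since $\mathbb EA_i=H$, Jensen's inequality gives $H^2\preceq LH$. Finally, $\xi_t$ is the average of $b$ independent centered copies of $A_i(w_t-\tilde w_t)$. ∎

The second fact is that translating the data changes the noise, although it does not change $f$.

**Lemma 2.** *Suppose that every positive example equals $p\delta+\nu$ and every negative example equals $-(1-p)\delta+\nu$. Then $f(w)=p(1-p)(1-\delta^Tw)^2$ and*

$$\xi_t=2\Big(\frac{B_t}b-p\Big)\,\big(\delta^T(w_t-\tilde w_t)\big)\,\nu,$$

*where $B_t$ is the number of positive examples in $I_t$.*

*Proof.* In both classes, (1) reads $G_i(w)=2(\delta^Tw-1)\big[p(1-p)\delta+(\mathbb 1_{y_i=1}-p)\nu\big]$. ∎

The main theorem and its converse are stated in terms of

$$K=bL+\min\Big\{\frac{nL}{\sqrt b},\ (n^2L\lambda\rho)^{1/3}\Big\}.\tag{2}$$

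**Theorem 1 (lower bound).** *There are absolute constants $c_1,c_2>0$ with the following property. Let $n$ be even, $1\le b\le n$, $\rho\in(0,\infty]$, $M,\Delta>0$, and*

$$0<\epsilon^2\le\frac{c_2\lambda\Delta}{n+L/\lambda}.$$

*For every $\eta>0$ there is an instance such that, for every schedule, with probability at least $3/4$ no iterate of cost at most $c_1K\Delta/\epsilon^2$ is nearly $\epsilon$-stationary.*

**Theorem 2 (upper bound).** *Let $1\le b\le n$ and $m=\lceil n/b\rceil$, and use the geometric schedule. There is a step size, depending only on $n,b,L,\rho$, such that on every instance*

$$\sum_{t\ge1}\mathbb E\operatorname{res}(w_t)^2\le CK\Delta/b .$$

*Consequently a randomly chosen iterate has $\mathbb E\operatorname{res}^2\le\epsilon^2$ at expected cost $O(n+K\Delta/\epsilon^2)$. If the first term attains the minimum in (2), as it does for $\rho=\infty$, the same holds for the periodic schedule.*

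To prove Theorem 1, we first construct the regularizer and then bound the progress that an epoch can make.

### 4.1 A regularizer that blocks noisy iterates

Fix $\eta\le4/L$ and set

$$\rho_0=\frac{\min\{\rho,1/\eta\}}{200},\qquad\theta=\eta\rho_0\le\frac1{200},\qquad\ell=\frac{5\epsilon}{\rho_0},\qquad S=\frac{\rho_0\Delta}{25\epsilon^2}.$$

Since $\rho_0\ge\lambda/800$, we have $S\ge2\pi$ when $c_2$ is small. We use scaled coordinates $w=\ell(s,z)$, with $s\in\mathbb R$ and $z$ in a convex set $Z$. We split the noise in the same way, as $\eta\xi_t=\ell(\zeta_t',\zeta_t)$. There are two data sets.

**Planar data.** Let $Z=\mathbb R$, and take the data of Lemma 2 with $\delta=(\sqrt{\lambda/8},0)$ and $\nu=(0,M/2)$. Then $H=\operatorname{diag}(h,0)$ with $h\le\lambda/16$. Also $\zeta'_t=0$ and

$$\zeta_t=\gamma\,(s_t-\tilde s_t)X_t,\qquad\gamma=\frac\eta4\sqrt{\frac{L\lambda}b}\le1,\qquad X_t=\frac{B_t-pb}{\sqrt b}.\tag{3}$$

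**Simplex data.** These are used only when $\eta\rho>1$, so that $\theta=1/200$. Let $N=n/2$, let $Z$ be the closed unit ball of $\mathbb R^N$, and put $u_j=e_j-\mathbf 1/N$ and $a^2=L/3200$. For each $j\le N$ and $y=\pm1$, include the example $ya(1,u_j)$ with label $y$. By (1), its Jacobian is the outer product $a^2(1,u_j)(2,u_j)^T$. Hence $H=a^2\operatorname{diag}(2,\frac1N\sum_ju_ju_j^T)$ and

$$\zeta_t'=\eta a^2\,\bar u_t^T(z_t-\tilde z_t),\qquad\zeta_t=\eta a^2\big[2(s_t-\tilde s_t)\bar u_t+U_t(z_t-\tilde z_t)\big].\tag{4}$$

Here $\bar u_t$ is the batch average of the $u_j$, and $U_t$ is the batch average of $u_ju_j^T$ minus its mean. Both have norm at most $1$.

In both data sets $\|x_i\|\le M$, and for iterates with $z$-component in $Z$,

$$H=\operatorname{diag}(h,H_z),\qquad\|H\|\le50\rho_0,\qquad|\zeta_t'|\le\theta/2.\tag{5}$$

Now define

$$\Phi(s,z)=-s+\sqrt{1+\|z\|^2}+12(1+\sin s)\chi(z),\qquad\chi(z)=\frac{\|z\|^2}{1+\|z\|^2}.$$

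Let $F(w)=5\epsilon\ell\,\Phi(s,z)$ for $|s|\le S$ and $z\in Z$, and let $F=+\infty$ elsewhere. Take $\Omega=F-f$ and $w_0=0$.

**Lemma 3.** *This is an instance, and its proximal subproblems are strongly convex. No point with $-\pi\le s\le S/2$ is nearly $\epsilon$-stationary.*

*Proof.* Differentiation gives $\|\nabla\chi\|\le1$ and $\nabla^2\chi\succeq-\frac12I$. Therefore

$$\partial_s\Phi=-1+12\chi(z)\cos s,\qquad\|\nabla_z\Phi\|\le25,\qquad\nabla^2\Phi\succeq-24I.$$

By (5), $\Omega$ is $74\rho_0$-weakly convex, and $74\rho_0<\min\{\rho,1/\eta\}$. We have $F(0)-\inf F=5\epsilon\ell S=\Delta$. Since $f$ is bounded on the domain of $F$, the function $\Omega$ is bounded below.

The vector $\nabla_z\Phi$ is a nonnegative multiple of $z$, of norm at least $\|z\|/\sqrt{1+\|z\|^2}$. Adding an outward normal of $Z$ can only lengthen it. For $\|z\|\ge1/4$ its norm is at least $1/\sqrt{17}$. For $\|z\|\le1/4$ we have $|\partial_s\Phi|\ge5/17$. So every subgradient of $F$ at a point with $|s|<S$ has norm at least $5\epsilon/\sqrt{17}>\epsilon$.

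A point with $-\pi\le s\le S/2$ is at distance at least $\ell S/2=\Delta/(10\epsilon)$ from the set $|s|=S$. This exceeds $\epsilon/\lambda$ when $c_2$ is small. ∎

In the rest of the lower bound proof we study the run with the constraint $|s|\le S$ removed. Its proximal subproblems are still strongly convex, so it agrees with the true run until it first violates that constraint. The optimality condition of a step is

$$(I-\eta H)(w_{t+1}-w_t)+\eta\xi_t\in-\eta\,\partial F(w_{t+1}).$$

In scaled coordinates this gives

$$(1-\eta h)(s_{t+1}-s_t)=-\theta\,\partial_s\Phi(s_{t+1},z_{t+1})-\zeta_t',\tag{6}$$

and, when $z_{t+1}$ is in the interior of $Z$,

$$(I-\eta H_z)(z_{t+1}-z_t)=-\theta\,\nabla_z\Phi(s_{t+1},z_{t+1})-\zeta_t.\tag{7}$$

Call step $t$ *quiet* if $\|z_t\|<1$ and $\|z_{t+1}\|<1$. By (7),

$$\text{a quiet step has }\ \|\zeta_t\|\le2+25\theta\le3.\tag{8}$$

Fix a deterministic schedule and a horizon $T$. Let $R$ be the number of epochs, the last one cut off at time $T$. Let $D_e$ be the largest increase of $s$ over its initial value during epoch $e$, endpoint included. Put $J_e=\max\{0,\lfloor D_e/2\pi\rfloor-2\}$. Then

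$$D_e\le2\pi(J_e+3),\qquad\max_{t\le T}s_t\le2\pi\sum_{e=1}^R(J_e+3).\tag{9}$$

**Lemma 4.** *The following hold on every sample path.*

*(a) $|s_{t+1}-s_t|\le18\theta$, $\ s_t\ge-\pi$, and $s_t\ge\tilde s_t-2\pi$.*

*(b) Epoch $e$ contains disjoint sets of quiet steps, one for each $j=1,\dots,J_e$. The $j$-th set has at least $1/(2\theta)$ steps, all with $s_t-\tilde s_t\ge j$.*

*Proof.* (a) By (5), $\eta h\le1/4$. Since $|\partial_s\Phi|\le13$, equation (6) bounds each increment by $18\theta<1/4$. If $s_{t+1}$ is within distance $1$ of an odd multiple of $\pi$, then $\partial_s\Phi\le-1$ there, and (6) gives $s_{t+1}>s_t$. So the run never crosses an odd multiple of $\pi$ from right to left. This proves the two lower bounds.

(b) Call the intervals $[2\pi k-1,2\pi k+1]$, $k\in\mathbb Z$, *gates*. In a gate $\cos s\ge1/2$. Thus $-\partial_s\Phi\le1$ there, and $-\partial_s\Phi\le-2$ if also $\|z\|\ge1$. Put $\omega=3\theta/(2(1-\eta h))\le2\theta$. By (5) and (6), when $s_t$ is in a gate,

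$$s_t-s_{t-1}\le\begin{cases}\omega,&\|z_t\|<1,\\-\omega,&\|z_t\|\ge1.\end{cases}$$

Let $\tilde s$ be the initial value of $s$ in the epoch. For $1\le j\le J_e$, the epoch crosses the gate whose left endpoint lies in $\tilde s+[2\pi j,2\pi(j+1))$. Let $t_1$ be the first time in the epoch to the right of this gate, and $t_0$ the last earlier time to its left. All times strictly between them are in the gate, and $s_{t_1-1}-s_{t_0}\ge7/4$.

Let $n_{\rm in}$ of these times have $\|z_t\|<1$, and let $n_{\rm out}$ count the others. Then $n_{\rm in}-n_{\rm out}\ge7/(8\theta)$. At most $n_{\rm out}+1$ of the former fail to be followed by another time of the same kind. So at least $7/(8\theta)-1\ge1/(2\theta)$ quiet steps start in this gate. ∎

### 4.2 Bounding the progress

By Lemma 4, a long advance requires quiet steps far from the snapshot. On the simplex data there are none.

**Lemma 5.** *For the simplex data with $n\ge4b$, every sample path has $J_e\le C\sqrt b/(\eta L)$.*

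*Proof.* The batch average of the vectors $e_j$ is a probability vector with at most $b$ nonzero entries. Hence $\|\bar u_t\|^2\ge1/b-1/N\ge1/(2b)$. By (4),

$$\|\zeta_t\|\ge\eta a^2\big(|s_t-\tilde s_t|/\sqrt b-2\big).$$

Since $\eta a^2\le1/800$, (8) shows that a quiet step has $|s_t-\tilde s_t|\le4\sqrt b/(\eta a^2)$. Apply Lemma 4(b) with $j=J_e$. ∎

When $\eta\rho$ is small, a single step carries too little noise for such an argument to be sharp. We use the accumulated noise instead. For the planar data with $n\ge4b$, choose the class proportion so that

$$\tfrac12\le p\le\tfrac34,\qquad\operatorname{dist}(pb,\mathbb Z)\ge\tfrac14.\tag{10}$$

For odd $b$, take $p=1/2$. For even $b$, take $pb\in[b/2+1/4,\,b/2+1/2]$. This is possible because the available values of $pb$ are spaced $b/n\le1/4$ apart.

**Lemma 6.** *For the planar data with (10), every sample path has $J_e\le12\sqrt b/\gamma$. Moreover,*

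$$\mathbb E\sum_{e=1}^RJ_e^3\le\frac{C\theta}{\gamma^2}\big(\theta T+\sqrt{bT}\big).$$

*Proof.* By (10), $|X_t|\ge1/(4\sqrt b)$. The first claim follows from (3), (8) and Lemma 4(b).

Put $\sigma_t=\gamma|s_t-\tilde s_t|$. The first claim, (9) and Lemma 4(a) give $\sigma_t\le C\sqrt b$ for $t<T$. Here $H_z=0$, and $\partial_z\Phi$ has the sign of $z$. So (7) gives

$$|z_{t+1}|\le|z_t-\zeta_t|,\qquad|z_{t+1}-(z_t-\zeta_t)|\le25\theta.\tag{11}$$

The first inequality yields $\mathbb Ez_{t+1}^2\le\mathbb Ez_t^2+Cb$. Hence $\mathbb E|z_T|\le C\sqrt{bT}$.

Every atom of the binomial variable $B_t$ has mass at most $C/\sqrt b$. The number of integers within distance $r$ of $pb$ is zero for $r<1/4$, and at most $2r+1\le6r$ otherwise. Therefore

$$\Pr(|X_t|\le x)\le Cx\qquad\text{for all }x>0.\tag{12}$$

Together with (8), this gives

$$\Pr\nolimits_t(\text{step }t\text{ is quiet})\le C\min\{1,1/\sigma_t\}\,\mathbb 1_{|z_t|<1}.\tag{13}$$

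We now bound the time spent near $z=0$ by a discrete version of Tanaka's local time argument. Let $g(z)=\sqrt{1+z^2}$. The remainder $g(z-y)-g(z)+g'(z)y$ is always nonnegative. For $|z|<1$ it is at least $c\min\{y^2,|y|\}$, because $g$ is convex and $g''\ge5^{-3/2}$ on $[-2,2]$. By (12), $|X_t|\ge c$ with probability at least $1/2$. As $\mathbb E_t\zeta_t=0$, we obtain

$$\mathbb E_tg(z_t-\zeta_t)-g(z_t)\ge c\min\{\sigma_t^2,\sigma_t\}\,\mathbb 1_{|z_t|<1}.$$

Combine this with (13), and use (11) and the fact that $g$ is $1$-Lipschitz:

$$\mathbb E_t\big[\sigma_t^2\,\mathbb 1_{t\text{ quiet}}\big]\le C\big(\mathbb E_tg(z_{t+1})-g(z_t)+25\theta\big).$$

The right side telescopes, and $g(z_T)-g(0)\le|z_T|$. Thus

$$\mathbb E\sum_{t<T}\sigma_t^2\,\mathbb 1_{t\text{ quiet}}\le C\big(\sqrt{bT}+\theta T\big).$$

By Lemma 4(b), epoch $e$ contributes at least $\sum_{j\le J_e}\gamma^2j^2/(2\theta)\ge\gamma^2J_e^3/(6\theta)$ to the sum on the left. ∎

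### 4.3 Proof of Theorem 1

Let $W=c_1K\Delta/\epsilon^2$. Condition on the schedule, and let $w_T$ be the last iterate of cost at most $W$. Then $T\le W/b$ and $R\le W/n$. We choose $c_1$ small, and then $c_2$ small with $c_2\le c_1/50$.

**Case 1: $\eta>4/L$.** Take balanced one-dimensional data $x_i=y_iM$, with $\Omega=0$. By Lemma 2 there is no noise and $f(w)=\frac L2(w-w^*)^2$, where $w^*=1/(2M)$. Start at distance $\sqrt{2\Delta/L}$ from $w^*$. Each step increases this distance. Nearly $\epsilon$-stationary points lie within $2\epsilon/\lambda<\sqrt{2\Delta/L}$ of $w^*$, so none is reached.

From now on $\eta\le4/L$. By Lemmas 3 and 4(a), it suffices to show that $\max_{t\le T}s_t\le S/2$ with probability at least $3/4$.

**Case 2: $\eta\le40b/K$.** Use the planar data with $p=1/2$. By Lemma 4(a),

$$\max_{t\le T}s_t\le18\eta\rho_0W/b\le720\rho_0W/K=18000\,c_1S\le S/2.$$

In the remaining cases $40b/K<\eta\le4/L$, so $K>10bL$. Both terms of the minimum in (2) then exceed $9bL$, and both are at least $K/2$. The first term gives $n>9b$. Since $\lambda\le\rho$, the second gives $n\rho>L$, and hence

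$$K/2\le(n^2L\lambda\rho)^{1/3}\le n\rho.\tag{14}$$

**Case 3: $\eta\rho\le1$.** Use the planar data with (10). Here $\rho_0=\rho/200$ and $\theta>b\rho/(5K)$. By (14) and the assumption on $\epsilon$,

$$\frac{b^2}{\theta^2}\le\frac{25K^2}{\rho^2}\le\frac{50Kn}\rho\le W.$$

So $\sqrt{bT}\le\sqrt W\le\theta W/b$, and Lemma 6 gives

$$\mathbb E\sum_eJ_e^3\le\frac{C\theta^2W}{\gamma^2b}\le\frac{C\rho^2W}{L\lambda}.$$

Hölder's inequality gives $\mathbb E\sum_eJ_e\le R^{2/3}(\mathbb E\sum_eJ_e^3)^{1/3}$. By (9) and (14),

$$\mathbb E\max_{t\le T}s_t\le C\rho W\Big[\frac1{(n^2L\lambda\rho)^{1/3}}+\frac1{n\rho}\Big]\le\frac{C\rho W}K\le Cc_1S.$$

The maximum is nonnegative, so Markov's inequality finishes this case.

**Case 4: $\eta\rho>1$.** Use the simplex data. Now $S=\Delta/(5000\,\eta\epsilon^2)$. By (9), Lemma 5 and $\eta L\le4$, every sample path satisfies

$$\max_{t\le T}s_t\le\frac{CW\sqrt b}{n\eta L}\le\frac{CW}{\eta K}\le Cc_1S\le S/2.$$

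In all four cases the instance does not depend on the schedule. ∎

### 4.4 Bounding the variance

We turn to Theorem 2, which concerns an arbitrary instance. If $a_t$ is a vector determined by $w_0,\dots,w_t$, let $\tilde a_t$ be its value at the latest refresh time not after $t$.

**Lemma 7.** *Let $|\cdot|$ be $\|\cdot\|$ or $\|\cdot\|_H$. For the periodic and geometric schedules,*

$$\sum_{t<T}\mathbb E|a_t-\tilde a_t|^2\le4m^2\sum_{1\le t<T}\mathbb E|a_t-a_{t-1}|^2.$$

*For the geometric schedule and $a_0=0$, also $\sum_{t<T}\mathbb E|\tilde a_t|^2\le\sum_{t<T}\mathbb E|a_t|^2$.*

*Proof.* For the periodic schedule, apply Cauchy–Schwarz within each epoch. For the geometric schedule, the decision to refresh at $t$ is independent of $(a_t,\tilde a_{t-1})$. So $r_t=(\mathbb E|a_t-\tilde a_t|^2)^{1/2}$ satisfies $r_0=0$ and

$$r_t\le\Big(1-\frac1{2m}\Big)r_{t-1}+\big(\mathbb E|a_t-a_{t-1}|^2\big)^{1/2}.$$

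Taking $\ell_2$ norms in $t$ proves the first claim. For the second, sum the identity $\mathbb E|\tilde a_t|^2=(1-\frac1m)\mathbb E|\tilde a_{t-1}|^2+\frac1m\mathbb E|a_t|^2$. ∎

**Lemma 8.** *Let $\rho<\infty$ and $\eta\le1/(4(L+\rho))$. For any $u$ in the domain of $F$ that is determined before $I_t$ is drawn,*

$$\mathbb E_tF(w_{t+1})-F(u)+\tfrac12\|w_t-u\|_H^2\le\frac{\|w_t-u\|^2-\mathbb E_t\|w_{t+1}-u\|^2}{2\eta}+\rho\|w_t-u\|^2+\eta\,\mathbb E_t\|\xi_t\|^2.$$

*Proof.* Put $d_t=w_{t+1}-w_t$. The proximal subproblem is $(1/\eta-\rho)$-strongly convex, so

$$\Omega(w_{t+1})-\Omega(u)+\langle v_t,w_{t+1}-u\rangle\le\frac{\|w_t-u\|^2-\|w_{t+1}-u\|^2-\|d_t\|^2}{2\eta}+\frac\rho2\|w_{t+1}-u\|^2.$$

Since $f$ is quadratic,

$$f(w_{t+1})-f(u)=\langle\nabla f(w_t),w_{t+1}-u\rangle+\tfrac12\|d_t\|_H^2-\tfrac12\|w_t-u\|_H^2.$$

Add the two relations, and use

$$\tfrac\rho2\|w_{t+1}-u\|^2\le\rho\|w_t-u\|^2+\rho\|d_t\|^2,\qquad-\langle\xi_t,d_t\rangle\le\eta\|\xi_t\|^2+\tfrac1{4\eta}\|d_t\|^2.$$

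The coefficient of $\|d_t\|^2$ is then at most $\frac L2+\rho-\frac1{4\eta}\le0$. The remaining noise term $\langle\xi_t,w_t-u\rangle$ has mean zero. ∎

The next lemma compares each iterate with the previous $1/(\eta\rho)$ or so iterates. On this time scale the negative curvature has little effect. Using past iterates as comparison points is an idea familiar from Shamir and Zhang (2013).

**Lemma 9.** *Let $\rho<\infty$, use the geometric schedule, and set*

$$\frac1\eta=\max\Big\{48(L+\rho),\ 20\Big(\frac{m^2L\lambda\rho}b\Big)^{1/3}\Big\},\qquad\tau=4\eta\rho.\tag{15}$$

*Then for every $T$, the quantity $Q=\eta\sum_{t<T}\mathbb E\|\xi_t\|^2$ is at most $\Delta/\tau$.*

*Proof.* Define probability weights $\pi_t$ on $\{0,\dots,t\}$ by $\pi_0(0)=1$, $\pi_{t+1}(t+1)=\tau$, and $\pi_{t+1}(j)=(1-\tau)\pi_t(j)$ for $j\le t$. Put

$$a_t=\sum_j\pi_t(j)w_j,\qquad\bar F_t=\sum_j\pi_t(j)\,\mathbb EF(w_j),\qquad V_t=\sum_j\pi_t(j)\,\mathbb E\|w_t-w_j\|^2.$$

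Define $V_t^H$ like $V_t$, with $\|\cdot\|_H$ in place of $\|\cdot\|$. Observe that

$$\sum_j\pi_t(j)\,\mathbb E\|w_{t+1}-w_j\|^2=\frac{V_{t+1}}{1-\tau}\ge(1+\tau)V_{t+1}.$$

Averaging Lemma 8 over $u=w_j$ with weights $\pi_t(j)$ therefore gives

$$\frac{\bar F_{t+1}-\bar F_t}\tau+\frac12V_t^H\le\frac{V_t-V_{t+1}}{2\eta}-2\rho V_{t+1}+\rho V_t+\eta\,\mathbb E\|\xi_t\|^2.$$

Summing, with $V_0=0$, yields $\sum_{t<T}(\frac12V_t^H+\rho V_t)\le\Delta/\tau+Q$. Since $V_t^H\le LV_t$,

$$\sum_{t<T}V_t^H\le\frac{2\lambda}\rho\Big(\frac\Delta\tau+Q\Big).\tag{16}$$

Let $q_t=w_t-a_t$. Then $q_0=0$, Jensen's inequality gives $\mathbb E\|q_t\|_H^2\le V_t^H$, and $a_t-a_{t-1}=\frac\tau{1-\tau}q_t$ with $\tau\le\frac12$. Write

$$w_t-\tilde w_t=q_t-\tilde q_t+(a_t-\tilde a_t).$$

The two parts of Lemma 7 give

$$\sum_{t<T}\mathbb E\|w_t-\tilde w_t\|_H^2\le(6+48m^2\tau^2)\sum_{t<T}V_t^H.$$

By Lemma 1, (16) and (15),

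$$Q\le\Big(\frac{12\eta L\lambda}{b\rho}+\frac{1536\,\eta^3m^2L\lambda\rho}b\Big)\Big(\frac\Delta\tau+Q\Big)\le\frac12\Big(\frac\Delta\tau+Q\Big).$$

There are finitely many sample paths up to time $T$, so $Q$ is finite and the claim follows. ∎

### 4.5 Proof of Theorem 2

Note that $n\le bm\le2n$.

**The first term attains the minimum in (2).** Here we use the standard descent argument, as in Li and Li (2018) and Xu et al. (2019b). Take $1/\eta=\max\{4L,\,8Lm/\sqrt b\}$, so that $b/\eta\le16K$. Let $d_t=w_{t+1}-w_t$. Comparing $w_{t+1}$ with $w_t$ in the proximal subproblem gives, for any $\Omega$,

$$F(w_{t+1})-F(w_t)\le-\Big(\frac1{2\eta}-\frac L2\Big)\|d_t\|^2-\langle\xi_t,d_t\rangle\le-\frac{\|d_t\|^2}{8\eta}+\eta\|\xi_t\|^2.$$

Let $Y=\sum_{t<T}\mathbb E\|d_t\|^2$. For either schedule, Lemmas 1 and 7 give

$$\sum_{t<T}\mathbb E\|\xi_t\|^2\le\frac{4m^2L^2}bY\le\frac Y{16\eta^2}.\tag{17}$$

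Hence $Y\le16\eta\Delta$. The vector $-(\eta^{-1}I-H)d_t-\xi_t$ lies in $\partial F(w_{t+1})$, so

$$\sum_{t=1}^T\mathbb E\operatorname{res}(w_t)^2\le\frac{2Y}{\eta^2}+\frac Y{8\eta^2}\le\frac{34\Delta}\eta.$$

**The second term attains the minimum.** Take $\eta$ as in (15). If $\rho\le L$, then $b\rho\le bL$. If $\rho>L$, the inequality $(n^2L^2\rho)^{1/3}\le nL/\sqrt b$ is equivalent to $b\rho\le(n^2L^2\rho)^{1/3}$. In both cases $b/\eta\le CK$.

Following Davis and Drusvyatskiy (2019), consider the Moreau envelope

$$\Psi(w)=\min_u\{F(u)+2\rho\|u-w\|^2\},$$

and let $\hat w_t$ be the minimizer for $w=w_t$. We have $\inf F\le\Psi\le F$. Also $4\rho(w_t-\hat w_t)\in\partial F(\hat w_t)$, so $\operatorname{res}(w_t)\le4\rho\|w_t-\hat w_t\|$. The definition of $\Psi$ gives

$$F(\hat w_t)\le F(w_t)-2\rho\|w_t-\hat w_t\|^2,$$

$$\Psi(w_{t+1})-\Psi(w_t)\le2\rho\big(\|w_{t+1}-\hat w_t\|^2-\|w_t-\hat w_t\|^2\big).$$

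Lemma 8 with $u=\hat w_t$ now yields

$$\frac{\mathbb E_t\Psi(w_{t+1})-\Psi(w_t)}\tau\le F(w_t)-\mathbb E_tF(w_{t+1})-\rho\|w_t-\hat w_t\|^2+\eta\,\mathbb E_t\|\xi_t\|^2.$$

Summing and applying Lemma 9,

$$\rho\sum_{t<T}\mathbb E\|w_t-\hat w_t\|^2\le\frac\Delta\tau+\Delta+Q\le\frac{3\Delta}\tau.$$

Thus $\sum_{t<T}\mathbb E\operatorname{res}(w_t)^2\le12\Delta/\eta$.

In both cases, letting $T\to\infty$ proves the stated sum bound. For the cost bound, take $T=\lceil CK\Delta/(b\epsilon^2)\rceil$ and return a uniformly chosen point among $w_1,\dots,w_T$. The expected cost is at most $n+2bT$. ∎

### 4.6 Complexity analysis

In the range of $\epsilon$ covered by Theorem 1, the additive $n$ in Theorem 2 is of lower order. The complexity is therefore $\Theta(K\Delta/\epsilon^2)$. With single samples there are four regimes.

| Non-convexity of $\Omega$ | Order of $K$ for $b=1$ |
|---|---|
| $\rho\le L/n$ | $L$ |
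| $L/n\le\rho\le L$ | $n^{2/3}L^{1/3}\rho^{2/3}$ |
| $L\le\rho\le nL$ | $n^{2/3}L^{2/3}\rho^{1/3}$ |
| $\rho\ge nL$, or arbitrary $\Omega$ | $nL$ |

The last row equals the bound for full proximal gradient descent.

**Minibatches.** For $\rho\le L$, minibatches cannot improve the order of $K$. For $\rho\gg L$, they give no gain until $b$ reaches the order of $(nL/\rho)^{2/3}$. For arbitrary regularizers the best value is $K\asymp n^{2/3}L$, and attaining it requires $b\asymp n^{2/3}$.

**A constant feature can cost a factor $n$.** Let $b=1$ and $\eta\rho>1$. Then $\gamma\ge\eta L/8$, so the first claim of Lemma 6 can replace Lemma 5. The planar data therefore suffice in Case 4 as well. Now take $\rho=\infty$, $\eta=1/(4L)$ and $m=n$. On the planar instance every sample path costs at least $c\,nL\Delta/\epsilon^2$. Setting the constant feature $\nu$ to zero leaves $F$ unchanged and makes $\xi_t=0$. By the descent argument of Section 4.5, the same algorithm then costs $O(n+L\Delta/\epsilon^2)$.

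**Centering does not remove the worst case.** The simplex data already have mean zero. Lemma 5 also holds for every sequence of indices, so reshuffling does not help. Replacing $(2,u_j)$ by $(1,u_j)$ in the Jacobians gives ordinary least squares and changes only the constant in that lemma.

**Comparison with a recursive estimator.** Take $b=1$ and the periodic schedule with $m=n$. Between refreshes, use the estimator $v_t=v_{t-1}+G_{i_t}(w_t)-G_{i_t}(w_{t-1})$ of Nguyen et al. (2017). Its error is a martingale within each epoch, so $\sum_{t<T}\mathbb E\|\xi_t\|^2\le nL^2Y$. The final bound in (17) then holds for $\eta=1/(4L\sqrt n)$. This gives cost $O(n+\sqrt nL\Delta/\epsilon^2)$ for every $\Omega$, the rate of Xu et al. (2019b). Theorem 1 shows that the factor $\sqrt n$ between the two single-sample estimators cannot be removed by a better analysis or better tuning.

## 5 Example

The two-point data also limit the strongly convex result. For $\beta$-strongly convex $\Omega$ and $\eta<\beta/(128M^4)$, Theorem 1 of Dan and Sahoo (2019) states that an epoch of any length contracts $\mathbb E\|w-w^*\|^2$, where $w^*$ is the minimizer. For small $\beta/M^2$, only the constant in this restriction can be improved.

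**Proposition 1.** *Let $\Omega=\frac\beta2\|w\|^2$ with $0<\beta<M^2$, and let $b=1$. There are planar data and a starting point $w_0\ne w^*$ such that, for every $\eta>2\beta/(M^4-\beta^2)$ and all sufficiently large $m$, the first epoch has*

$$\mathbb E\|w_m-w^*\|^2\ge\|w_0-w^*\|^2.$$

*Proof.* In Lemma 2 take $p=\frac12$, $\delta=(\sqrt2M,0)$ and $\nu=(0,M/\sqrt2)$. Start at $w^*+(1,0)$. Then $w_t-w^*=(q^t,z_t)$, where

$$q=\frac{1-\eta M^2}{1+\eta\beta},\qquad z_{t+1}=\frac{z_t\pm\eta M^2(1-q^t)}{1+\eta\beta},$$

with independent uniform signs. If $|q|\ge1$, the claim is immediate. Otherwise $\mathbb Ez_m^2\to\eta M^4/(\beta(2+\eta\beta))$, which exceeds $1$ under the stated condition. ∎

## 6 Conclusion

We determined the complexity of VRSPAM with non-convex regularizers, up to absolute constants, for all batch sizes and all weak convexity parameters. With single samples, its advantage over full gradient steps falls from a factor $n$ to a constant as $\rho$ grows from $L/n$ to $nL$, although the loss stays convex and quadratic.

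Two questions remain. When the second term attains the minimum in (2), our upper bound uses random epoch lengths, and we have not proved it for a fixed length. The lower bound covers both. Also, the hard regularizer is built for the purpose: it is not separable, and it depends on the step size when $\eta\rho>1$. Particular penalties such as $\ell_0$ or SCAD may admit better bounds.
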